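\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{Least Squares on $d+2$ Points Characterizes Homogeneity:\\ An Affine Invariant $K$-sample Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Analysis of variance is regarded as a comparison of means. We show that at a fixed sample size it can compare entire distributions. The expected Pillai trace of $m\ge d+2$ randomly labelled points in $\R^d$, computed with the true class probabilities and without diagonal terms, is nonnegative, and it vanishes only when the $K$ distributions are equal. No moments or continuity are required. This gives an affine invariant Gini covariance, and a $K$-sample test that uses the ordinary $\chi^2_{d(K-1)}$ critical value. Let the sample proportions be bounded away from zero and let $\alpha\le0.025$, or $\alpha\le 0.05$ if $d(K-1)\ge3$. Then the size with $n$ observations is at most $\alpha+O((m/n)^{1/16})$, uniformly over all distributions and dimensions. For fixed $m$ and $d$ the test is consistent against every fixed alternative. Under local shifts of any density with finite covariance and Fisher information, and for $m>2d+4$, its limiting type II error is at most $e$ times that of MANOVA applied to a fraction $1-(2d+4)/m$ of the data. The method also yields two facts about continuous scalar variables. The expected $R^2$ of a balanced one-way layout is smallest exactly under homogeneity, and the mean of a corrected squared Pearson correlation of four observations vanishes exactly under independence.

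\vskip.2cm
\noindent{\bf Keywords:} Affine invariance, Categorical Gini correlation, Hat matrix, $K$-sample test, MANOVA, Pitman efficiency.

\vskip.2cm
\noindent{\it MSC 2020 subject classification}: 62G10, 62H15, 62E10
\end{abstract}

\section{Introduction}
Deciding whether $K$ independent samples share one distribution is among the oldest problems of statistics, and for multivariate data there are two standard kinds of solution. Multivariate analysis of variance (MANOVA, \cite{Pillai}) is affine invariant, is calibrated by the chi-square table and has good power against shifts. Its theory needs second moments, however, and it is inconsistent when the means agree. Omnibus procedures such as the energy test (\cite{Rizzo}) detect differences of every kind, but they depend on the coordinate system and are usually calibrated by permutation.

Dang {\em et al.} (\cite{Dang}) gave the energy approach the form of an analysis of variance. For distributions $F_1,\dots,F_K$ on $\R^d$ with mixture $F=\sum_k\alpha_kF_k$, their categorical Gini covariance is
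\begin{equation}\label{gini}
\iint\|x-y\|\,dF(x)\,dF(y)-\sum_{k=1}^K\alpha_k\iint\|x-y\|\,dF_k(x)\,dF_k(y).
\end{equation}
Under a first moment condition it vanishes only if all $F_k$ are equal. Sang, Dang and Zhao (\cite{Sang}) applied the jackknife empirical likelihood (JEL) to the terms of \eqref{gini} and obtained a chi-square test that needs no permutations. They closed with two problems. Their test has little power against location differences: to first order it compares the within-sample Gini mean differences, which a shift leaves unchanged. It is also not affine invariant.

Parts of these problems have been treated elsewhere. Distance methods become affine invariant after standardization by a covariance matrix (\cite{Dueck}), which requires second moments. Kernel statistics with a normal null limit are obtained by sample splitting (\cite{Shekhar}) or by martingales (\cite{Chatterjee}). Optimal transport ranks give distribution-free versions of MANOVA (\cite{Hallin}) and of Hotelling's test (\cite{Deb}). For the latter, Deb, Bhattacharya and Sen (\cite{Deb}) proved efficiency bounds of the Hodges--Lehmann type (\cite{HL}) over families such as product and elliptical laws, but that test is not omnibus. Their rank kernel test is omnibus, needs no moments and has nontrivial Pitman efficiency, for which no uniform lower bound is given. One can also run MANOVA and an omnibus test side by side and split the level, in which case each must be calibrated separately.

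We show that MANOVA already contains an omnibus test. The simplest instance concerns the usual $R^2$ of a balanced one-way layout with $n\ge 2K$ scalar observations from continuous distributions:
\[
\E R^2\ge\frac{K-1}{n-1},\qquad\text{with equality if and only if }F_1=\dots=F_K .
\]
Our main theorem is a multivariate result of this kind. An off-diagonal entry of the least squares hat matrix of $m\ge d+2$ points, averaged over the other $m-2$ points, is a positive semidefinite kernel that separates distributions. Putting it in the place of $-\|x-y\|$ in \eqref{gini} gives an affine invariant measure that characterizes homogeneity for arbitrary distributions. The number $d+2$ is the least possible.

The resulting test addresses both problems of \cite{Sang}. Because the kernel comes from a projection, its centered version has eigenvalues at most $1$ with sum at most $d$. At small levels, and with no vanishing sample proportion, this makes the MANOVA critical value asymptotically valid uniformly over all distributions when $m/n\to0$. An integration by parts shows that the test keeps a fraction $1-(2d+4)/m$ of the MANOVA noncentrality in every location family with finite covariance and Fisher information. No symmetry or independence of coordinates is assumed. If $m\to\infty$ and $m=O(\log n)$, the test stays consistent against all fixed alternatives, and it is locally equivalent to MANOVA when the covariance is finite and nonsingular.

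The closest precursor known to us is due to Jonsson (\cite{Jonsson}). He showed that a self-normalized sum of i.i.d.\ nonzero variables has second moment at least one, with equality only under symmetry. The device of writing the reciprocal of a normalizer as a Laplace integral comes from the literature on such sums. The role of the hat matrix as a maximal affine invariant goes back to Obenchain (\cite{Obenchain}). To our knowledge, the characterizations and the efficiency bound below are new.

Section 2 introduces the measure and the test. Section 3 studies local power, Section 4 treats $R^2$ and Pearson's correlation, and Section 5 discusses limitations. The proofs are collected in the Appendix.

\section{Hat matrix test for $K$ samples based on an affine Gini covariance}
We observe $K\ge2$ independent samples of sizes $n_1,\dots,n_K$ from distributions $F_1,\dots,F_K$ on $\R^d$, and we test
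\[
H_0:F_1=\dots=F_K
\]
against all alternatives. Write $n=\sum_kn_k$, $\hat\alpha_k=n_k/n$ and $D=d(K-1)$. The pooled sample is $X_1,\dots,X_n$, with empirical distribution $F_n$.

\subsection{Affine Gini covariance}
For $x\in\R^d$ let $\tilde x=(1,x^T)^T$. The hat matrix $P=P(x_1,\dots,x_m)$ is the orthogonal projection of $\R^m$ onto the column space of the matrix with rows $\tilde x_1^T,\dots,\tilde x_m^T$. It is defined whatever the rank, and it is unchanged when a nonsingular affine map is applied to all points. For a distribution $F$ put
\begin{equation}\label{kernel}
h_F(x,y)=(m-1)\,\E P_{12}(x,y,X_3,\dots,X_m),\qquad X_3,\dots,X_m\ \text{i.i.d.\ from }F .
\end{equation}
This kernel is bounded, so no moment condition is involved.

\begin{theorem}\label{main}
Let $F$ be any distribution on $\R^d$ and let $m\ge d+2$. Then $h_F$ is positive semidefinite. For every nonzero finite signed measure $\nu$ that is absolutely continuous with respect to $F$,
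\[
I_m(\nu):=\iint h_F\,d\nu\,d\nu>0,\qquad\text{and}\qquad\lim_{m\to\infty}I_m(\nu)^{1/m}=1 .
\]
\end{theorem}

In the language of regression, let $(X_i,Y_i)$, $i\le m$, be i.i.d.\ with $\E|Y_1|<\infty$. Then $\E(P_{12}Y_1Y_2)\ge0$, with equality if and only if $\E(Y_1\mid X_1)=0$ almost surely. A linear fit on $d+2$ points therefore responds, on average, to every regression function, including those orthogonal to all affine functions.

\begin{definition}
Let $\alpha_k>0$, $\sum_k\alpha_k=1$ and $F=\sum_k\alpha_kF_k$. The affine Gini covariance of order $m\ge d+2$ is
\[
S_m=\sum_{k=1}^K\alpha_k\iint h_F\,dF_k\,dF_k-\iint h_F\,dF\,dF .
\]
\end{definition}

\begin{corollary}\label{char}
For arbitrary $F_1,\dots,F_K$, the quantity $S_m$ is affine invariant and lies in $[0,K-1]$. It is zero if and only if $F_1=\dots=F_K$. If $F$ has a finite nonsingular covariance $\Sigma$, and $\mu_k,\mu$ are the means of $F_k,F$, then $S_m\to\sum_k\alpha_k(\mu_k-\mu)^T\Sigma^{-1}(\mu_k-\mu)$ as $m\to\infty$.
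\end{corollary}

\begin{remark}\label{pillai}
Let $(X_i,Z_i)$, $i\le m$, be i.i.d., where $\PP(Z_i=k)=\alpha_k$ and $X_i\sim F_k$ given $Z_i=k$. Then
\[
S_m=\E\Big[\frac1m\sum_{i\ne j}P_{ij}\Big(\frac{1\{Z_i=Z_j\}}{\alpha_{Z_i}}-1\Big)\Big].
\]
With the terms $i=j$ restored and the $\alpha_k$ replaced by the observed proportions, the expression in brackets is Pillai's trace. The order $d+2$ cannot be lowered by using another statistic. If $m\le d+1$ and the $F_k$ have densities, the points are almost surely affinely independent, so every affine invariant statistic depends on the labels alone.
\end{remark}

\subsection{Chi-square test for $K$ samples}
Let $\hat h=h_{F_n}$, so that $X_3,\dots,X_m$ in \eqref{kernel} form a bootstrap sample from the pooled data. Let $U_{n_k}$ and $U_n$ be the averages of $\hat h(X_i,X_j)$ over the pairs $i\ne j$ in the $k$th sample and in the pooled sample. Define
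\[
\hat S_m=\sum_{k=1}^K\hat\alpha_k(U_{n_k}-U_n),\qquad T=D+(n-1)\hat S_m .
\]
The statistic $T$ is affine invariant. The test rejects $H_0$ when $T>c_\alpha$, the upper $\alpha$ quantile of $\chi^2_D$. We use the following conditions.
\begin{itemize}
\item\textbf{C1.} $n_k\ge\max(2,an)$ for all $k$, where $a>0$ is a constant.
\item\textbf{C2.} $c_\alpha>D+4$.
\item\textbf{C3.} $d$ and $K$ are fixed, and $n_k/n\to\alpha_k>0$ as $n\to\infty$.
\end{itemize}
Condition \textbf{C2} holds for every $D$ when $\alpha\le0.025$, and for every $D\ge3$ when $\alpha\le0.05$; see the comment after Lemma \ref{chisq}.

\begin{theorem}\label{size}
Under $H_0$, \textbf{C1} and \textbf{C2}, for every dimension $d$, every common distribution and every $m\ge d+2$,
\[
\PP(T>c_\alpha)\le\alpha+C\,(m/n)^{1/16},
\]
where $C$ depends only on $a$ and $\alpha$.
\end{theorem}

Heavy tails, ties and singular distributions are all covered, and so is any dimension $d=o(n)$ with a suitable $m$.

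\begin{theorem}\label{consistent}
Assume \textbf{C3}. Let $m\ge d+2$ be fixed, or let it vary with $m=O(\log n)$. If $F_1,\dots,F_K$ are any fixed distributions that are not all equal, then $\PP(T>c_\alpha)\to1$.
\end{theorem}

\begin{remark}\label{mc}
In practice $\hat h$ is approximated by an average over $B$ bootstrap samples. For $m\le n$, each one costs $O(n^2d)$ operations by formula \eqref{woodbury} below. Under $H_0$ and \textbf{C1}, the resulting mean squared error in $T$ is $O(d/B)$; see the comment after Lemma \ref{variance}. As soon as $B\to\infty$, this is negligible beside the variance $2D$ of the reference law.
\end{remark}

\section{Power study}
We write $\chi^2_D(\delta)$ for a noncentral chi-square variable with mean $D+\delta$.

\subsection{Fixed subsample size}
Let $t\mapsto F_{k,t}$ be paths that are differentiable in quadratic mean at a common distribution $F_{k,0}=F$, with scores $s_k$. The $k$th sample is drawn from $F_{k,1/\sqrt n}$. Put $\bar s=\sum_k\alpha_ks_k$ and
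\[
\delta_m=\sum_{k=1}^K\alpha_k\,I_m\big((s_k-\bar s)\,dF\big).
\]

\begin{theorem}\label{local}
Assume \textbf{C3} and fix $m\ge d+2$. Then $\delta_m>0$ unless $s_1=\dots=s_K$ almost surely, and
\[
\limsup_{n\to\infty}\PP(T\le c_\alpha)\le e\,\PP\{\chi^2_D(\delta_m)\le c_\alpha\}.
\]
\end{theorem}

Multiplying the scores by $t$ multiplies $\delta_m$ by $t^2$. Hence every such direction is detected at the rate $n^{-1/2}$.

For the location alternatives $F_{k,t}=F(\cdot-t\mu_k)$, where $F$ has covariance $\Sigma$, the limiting type II error of MANOVA is $\PP\{\chi^2_D(\delta_\infty)\le c_\alpha\}$ with
\[
\delta_\infty=\sum_{k=1}^K\alpha_k(\mu_k-\bar\mu)^T\Sigma^{-1}(\mu_k-\bar\mu),\qquad\bar\mu=\sum_k\alpha_k\mu_k .
\]

\begin{theorem}\label{hl}
Let $F$ have a finite covariance and a density $f$ with finite Fisher information, meaning that $\sqrt f$ has a square integrable weak gradient. For location alternatives and $m\ge d+5$,
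\[
\delta_m\ge\gamma_m\delta_\infty,\qquad\text{where}\quad\gamma_m=\frac{(m-d-1)(m-d-4)}{m(m-1)}\ge1-\frac{2d+4}{m}.
\]
\end{theorem}

Thus the limiting type II error is at most $e$ times that of MANOVA applied to a fraction $\gamma_m$ of the data.

\begin{remark}
For $0<\beta<1-\alpha$ define $\eta(\beta)$ by $\PP\{\chi^2_D(\eta(\beta))\le c_\alpha\}=\beta$. MANOVA attains type II error $\beta$ when $\delta_\infty=\eta(\beta)$, and our test does so once $\delta_\infty\ge\eta(\beta/e)/\gamma_m$. Its Pitman efficiency relative to MANOVA is therefore at least $\gamma_m\eta(\beta)/\eta(\beta/e)$ for every $F$ in Theorem \ref{hl}. For fixed $D$, this bound tends to $\gamma_m$ as $\alpha\to0$, where $\eta\sim c_\alpha$, and as $\beta\to0$, where $\eta\sim2\log(1/\beta)$.
\end{remark}

\subsection{Growing subsample size}
Let $V_n$ be Pillai's trace for the full data, so that $nV_n=\sum_kn_k(\bar X_k-\bar X)^T\hat\Sigma^{-1}(\bar X_k-\bar X)$, where $\hat\Sigma$ is the covariance of $F_n$.

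\begin{theorem}\label{wilks}
Assume \textbf{C3} and let $m\to\infty$. Under $H_0$ with a fixed distribution of finite nonsingular covariance, and under alternatives contiguous to it, $T-nV_n\to0$ in probability. In particular $T\stackrel{d}{\to}\chi^2_D$ under this null hypothesis.
\end{theorem}

Take, for example, $m=d+2+\lfloor\log n\rfloor$. For such distributions the test then has the exact chi-square limit and the local power of MANOVA at every level. By Theorem \ref{consistent} it is still consistent against every fixed alternative.

\section{Two classical statistics}
For scalar data in a balanced layout, neither random labels nor the removal of diagonal terms is needed.

\begin{theorem}\label{anova}
Let $K\ge2$ independent samples of a common size $n_0\ge2$ be drawn from continuous distributions $F_1,\dots,F_K$ on $\R$, and let $n=Kn_0$. Let $R^2$ be the ratio of the between-group sum of squares to the total sum of squares. Then $\E R^2\ge(K-1)/(n-1)$, with equality if and only if $F_1=\dots=F_K$.
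\end{theorem}

\begin{remark}
This fixed-design statement fails for Pillai's trace when $d=K=2$, which is why Remark \ref{pillai} uses random labels. Place $F_1$ and $F_2$ on the two coordinate axes, with tails so heavy that one observation dominates each sample with probability near one. The fit then nearly interpolates those two observations and is nearly constant on the others. The expected trace is close to $1/n_0$, which is below the null value $2/(2n_0-1)$.
\end{remark}

\begin{theorem}\label{pearson}
Let $(X_i,Y_i)$, $i\le n$, be i.i.d.\ in $\R^2$ with continuous marginals, where $n\ge4$. Let $x_i$ and $y_i$ be the two samples, each centered and scaled to have sum of squares one. Let $r=\sum_ix_iy_i$ be Pearson's correlation and put
\[
r_*=(n-2)r^2-n\sum_{i=1}^nx_i^2y_i^2+\frac1{n-1}.
\]
Then $\E r_*\ge0$, with equality if and only if $X_1$ and $Y_1$ are independent.
\end{theorem}

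Bergsma and Dassios (\cite{Bergsma}) found a rank statistic of four observations that characterizes independence. Theorem \ref{pearson} does so with product moments.

\section{Conclusion}
Studentization in a sample of fixed size turns a comparison of means into a comparison of distributions. This gives an affine invariant Gini covariance of the least possible order. It also gives a consistent $K$-sample test with a uniformly valid chi-square critical value at small levels, and with a guaranteed efficiency for location.

The results have limits. For fixed $m$ the test can be conservative, and we do not claim that the exponent $1/16$ or the factor $e$ is sharp. The efficiency bound concerns location only. By Theorem \ref{wilks}, letting $m\to\infty$ gives up root-$n$ power in the directions that MANOVA misses, so the JEL test of \cite{Sang} may well be preferable for pure scale differences. We report no simulations, and the choice of $m$ in finite samples remains to be studied.

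\section{Appendix}
A bounded measurable positive semidefinite kernel $p$ satisfies $\iint p\,d\nu\,d\nu\ge0$ for every finite signed measure $\nu$. To see this, evaluate its quadratic form at $N$ independent points from the normalized measure $|\nu|$, with the signs of $\nu$ as coefficients. Then take expectations, divide by $N^2$ and let $N\to\infty$.

\pf{Proof of Theorem \ref{main}}
Fix $X_3,\dots,X_m$ and put
\[
p(x,y)=P_{12}(x,y,X_3,\dots,X_m),\qquad M_0=\sum_{i\ge3}\tilde X_i\tilde X_i^T,\qquad M=M_0+\tilde x\tilde x^T+\tilde y\tilde y^T .
\]
For $\varepsilon>0$ let $\sigma(x,y)=\tilde x^T(M_0+\varepsilon I)^{-1}\tilde y$. The Woodbury identity and the matrix determinant lemma give
\begin{equation}\label{woodbury}
\tilde x^T(M+\varepsilon I)^{-1}\tilde y=\frac{\sigma(x,y)}{\{1+\sigma(x,x)\}\{1+\sigma(y,y)\}-\sigma(x,y)^2}=\frac{\tilde x^T\adj(M_0+\varepsilon I)\,\tilde y}{\det(M+\varepsilon I)}.
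\end{equation}
The middle expression equals $\sum_{j\ge0}\sigma(x,y)^{2j+1}[\{1+\sigma(x,x)\}\{1+\sigma(y,y)\}]^{-j-1}$, which is positive semidefinite by the Schur product theorem. The left side tends to $p(x,y)$ as $\varepsilon\downarrow0$. Hence $p$ and $h_F$ are positive semidefinite.

For strict positivity we may pass to the affine hull of the support of $F$, which also carries $\nu$. The case of a single point is trivial, so assume that $F$ is not concentrated on a hyperplane. For $J\subset\{3,\dots,m\}$ with $|J|=d$, let $\ell_J(x)=\det(\tilde x,\tilde X_j:j\in J)$, an affine function of $x$. By the Cauchy--Binet formula,
\[
\tilde x^T\adj(M_0)\tilde y=\sum_J\ell_J(x)\ell_J(y),\qquad|\ell_J(x)\ell_J(y)|\le\det M .
\]
Therefore, with the convention $0/0=0$,
\[
p(x,y)=\sum_J\frac{\ell_J(x)\ell_J(y)}{\det M}+p_0(x,y),\qquad p_0=p\,1\{\det M=0\}.
\]
The kernel $p_0$ is positive semidefinite. It is zero if $M_0$ has rank $d+1$. It is $p(x,y)1\{\tilde x\in L\}1\{\tilde y\in L\}$ if $M_0$ has rank $d$ and range $L$. It is $p$ if the rank is smaller, because all $\ell_J$ then vanish.

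Let $g_w(x)=\exp(-|w^T\tilde x|^2)$ for $w\in\mathbb C^{d+1}$. The complex Gaussian integral gives
\[
\frac1{\det M}=\pi^{-(d+1)}\int_{\mathbb C^{d+1}}g_w(x)g_w(y)\prod_{i\ge3}g_w(X_i)\,dw .
\]
Drop $p_0$ and apply Fubini's theorem, which is justified by $|\ell_J(x)\ell_J(y)|\le\det M$. With $\zeta(w)=\int g_w\,dF$ and $J=\{3,\dots,d+2\}$ we obtain
\begin{align}
I_m(\nu)&\ge\frac{m-1}{\pi^{d+1}}\binom{m-2}{d}\int\zeta(w)^{m-d-2}\,\Psi(w)\,dw,\label{lower}\\
\Psi(w)&=\E\Big[\prod_{j\in J}g_w(X_j)\Big(\int\ell_Jg_w\,d\nu\Big)^2\Big].\nonumber
\end{align}
The innermost integral converges absolutely for almost all $w$ and $(X_j)_{j\in J}$. Note that $\Psi$ does not depend on $m$.

Suppose that $\Psi=0$ almost everywhere on a ball $\mathcal B$ centered at $0$. For almost every $w\in\mathcal B$, the linear space of affine functions $\ell$ with $\ell g_w\in L^1(|\nu|)$ and $\int\ell g_w\,d\nu=0$ contains $\ell_J$ almost surely. Being closed, it contains the support of the law of $\ell_J$. The support of $F$ contains $d+1$ affinely independent points, and their subsets of size $d$ give $d+1$ linearly independent values of $\ell_J$. So the space contains all affine functions, and in particular $\int g_w\,d\nu=0$. By continuity this holds for all $w\in\mathcal B$.

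Taking $w=(w_0,w_1)$ real, we get $\int\exp\{-(w_0+w_1^Tx)^2\}\,d\nu(x)=0$ for all small $w_0\in\R$ and $w_1\in\R^d$. The left side is entire in $w_0$, so it vanishes for all $w_0$. A Fourier transform in $w_0$ shows that the Fourier transform of $\nu$ vanishes on the line spanned by $w_1$. Hence $\nu=0$, a contradiction.

It follows that $\int_{\mathcal B}\Psi>0$ for every such ball. By \eqref{lower}, $I_m(\nu)>0$ and $\liminf_mI_m(\nu)^{1/m}\ge\inf_{\mathcal B}\zeta$. This infimum tends to $1$ as $\mathcal B$ shrinks. Since $|h_F|\le m$, the limit is $1$.
\qed

Let $\bar h_F(x,y)=\iint h_F\,d(\delta_x-F)\,d(\delta_y-F)$ be the centered kernel, where $\delta_x$ is the point mass at $x$. Let $\cH$ be its integral operator on $L^2(F)$, with nonzero eigenvalues $\lambda_j$ and orthonormal eigenfunctions $\phi_j$. The $\phi_j$ have mean zero. Norms of operators and matrices are Hilbert--Schmidt norms.

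\begin{lemma}\label{spectrum}
Let $F$ be arbitrary and $m\ge d+2$.
\begin{itemize}
\item[(i)] $0\le\lambda_j\le1$, \ $\sum_j\lambda_j\le d$, \ and $\bar h_F(x,x)\le2m$.
\item[(ii)] Suppose that $F$ has mean $\mu$ and a finite nonsingular covariance $\Sigma$. Let $q(x)=(x-\mu)^T\Sigma^{-1}(x-\mu)$, and let $\Pi$ be the projection onto the affine functions of mean zero. For every $t>0$,
\[
\|\cH-\Pi\|^2\le\frac{2t(d+1)}m+2\int q\,1\{q>t\}\,dF .
\]
\end{itemize}
\end{lemma}

\pf{Proof}
Let $X_1,\dots,X_m$ be i.i.d.\ from $F$. For $\phi\in L^2(F)$ of mean zero put $v=(\phi(X_i))_{i\le m}$. Then
\begin{equation}\label{form}
\langle\phi,\cH\phi\rangle=\frac1m\,\E\sum_{i\ne j}P_{ij}v_iv_j=\frac1m\,\E\,v^TPv-\E\{P_{11}\phi(X_1)^2\}\le\E\phi(X_1)^2 .
\end{equation}
With Theorem \ref{main}, this gives $0\le\lambda_j\le1$.

Let $\rho(x)\in[0,1]$ be the leverage of $x$ among the $m-1$ points $x,X_3,\dots,X_m$. It is the limit of $\sigma(x,x)/\{1+\sigma(x,x)\}$, so \eqref{woodbury} gives $p(x,x)=\rho(x)/\{1+\rho(x)\}\le1/2$. Thus $|h_F|\le(m-1)/2$ and $\bar h_F(x,x)\le2m$. Leverages sum to at most $d+1$, so $\E\rho(X_1)\le(d+1)/(m-1)$. Jensen's inequality then gives $\E h_F(X_1,X_1)\le(m-1)(d+1)/(m+d)$. The rows of $P$ sum to one, so $\E h_F(X_1,X_2)=1-\E P_{11}\ge1-(d+1)/m$. Subtracting,
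\[
\E\bar h_F(X_1,X_1)\le d+(d+1)\Big(\frac1m-\frac{d+1}{m+d}\Big)\le d .
\]
Positivity of $\bar h_F$ on the measure $\delta_x-\sum_{j\le N}\phi_j(x)\phi_j\,dF$ shows that $\sum_{j\le N}\lambda_j\phi_j(x)^2\le\bar h_F(x,x)$ for almost every $x$. Integration proves $\sum_j\lambda_j\le d$.

If $\phi$ is affine then $Pv=v$. Summing \eqref{form} over an orthonormal basis of the range of $\Pi$ gives $\tr(\cH\Pi)=d-\E\{P_{11}q(X_1)\}$. Hence
\[
\|\cH-\Pi\|^2=\sum_j\lambda_j^2+d-2\tr(\cH\Pi)\le2\,\E\{P_{11}q(X_1)\}.
\]
Part (ii) follows from $P_{11}\le1$ and $\E P_{11}\le(d+1)/m$.
\qed

\pf{Proof of Corollary \ref{char}}
Invariance is inherited from $P$. We have
\begin{equation}\label{pairs}
S_m=\sum_{k<l}\alpha_k\alpha_l\,I_m(F_k-F_l)=\sum_k\alpha_k\langle f_k,\cH f_k\rangle,\qquad f_k=\frac{dF_k}{dF}-1 .
\end{equation}
The first form and Theorem \ref{main} give the characterization. Since $\alpha_k\,dF_k/dF\le1$, we have $\sum_k\alpha_k\langle f_k,f_k\rangle\le K-1$. The upper bound and the limit now follow from Lemma \ref{spectrum}, because $\langle f_k,\Pi f_k\rangle=(\mu_k-\mu)^T\Sigma^{-1}(\mu_k-\mu)$.
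\qed

For a symmetric $n\times n$ matrix $A$, let $\bar A_k$ and $\bar A$ be the averages of its off-diagonal entries within the $k$th sample and overall. Put
\[
\cG(A)=n(n-1)\sum_k\hat\alpha_k(\bar A_k-\bar A).
\]
This functional vanishes on diagonal matrices and on matrices of the form $(u_i+u_j)$. Hence
\[
T=D+\cG(G),\qquad G_{ij}=n^{-1}\bar h_{F_n}(X_i,X_j).
\]
For the same reason $\cG(A)=\cG(\tilde A)$, where $\tilde A$ is the orthogonal projection of $A$ onto the symmetric matrices with zero diagonal and zero row sums. This is the U-centering of \cite{Szekely14}. If $z_i$ is the label of $X_i$, then
\begin{equation}\label{gamma}
\cG(A)=\sum_{i\ne j}\tilde A_{ij}\Gamma_{ij},\qquad\Gamma_{ij}=\sum_k\frac{n-1}{n_k-1}1\{z_i=z_j=k\}-1 .
\end{equation}
For $A_{ij}=n^{-1}\phi(X_i)\phi(X_j)$, a direct calculation gives
\begin{equation}\label{rankone}
\cG(A)=\frac{n-1}n\Big\{\sum_kn_k(\bar\phi_k-\bar\phi)^2-\sum_k\hat v_k+\hat v\Big\}.
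\end{equation}
Here $\bar\phi_k,\hat v_k$ are the mean and the unbiased variance of $\phi$ in the $k$th sample, and $\bar\phi,\hat v$ are their pooled versions.

Under $H_0$ we list the pooled observations in random order. The labels are then independent of the observations and uniform over all arrangements. Unless stated otherwise, constants $C$ depend only on $a$. Note that $K\le1/a$.

\begin{lemma}\label{variance}
Let $A$ be nonrandom, and let $\Lambda$ be a random symmetric matrix whose law is invariant under simultaneous permutations of rows and columns. Then $\E(\sum_{i\ne j}\tilde A_{ij}\Lambda_{ij})^2\le8\|\tilde A\|^2\,\E\Lambda_{12}^2$. In particular, for uniformly arranged labels satisfying \textbf{C1},
\[
\E\,\cG(A)^2\le C\sum_{i\ne j}A_{ij}^2 .
\]
\end{lemma}

\pf{Proof}
The moment $\E\Lambda_{ij}\Lambda_{kl}$ depends only on the number of indices shared by $\{i,j\}$ and $\{k,l\}$, and its absolute value is at most $\E\Lambda_{12}^2$. Since the rows of $\tilde A$ sum to zero, the sums of $\tilde A_{ij}\tilde A_{kl}$ over terms with two, one and no shared indices are $2\|\tilde A\|^2$, $-4\|\tilde A\|^2$ and $2\|\tilde A\|^2$. This proves the first bound. The second follows from \eqref{gamma}, since $|\Gamma_{12}|\le2/a$ and $\|\tilde A\|^2\le\sum_{i\ne j}A_{ij}^2$.
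\qed

For Remark \ref{mc}, note that $\sum_jP_{1j}^2=P_{11}$, so $\E\{(m-1)P_{12}\}^2\le d+1$ for i.i.d.\ points from $F_n$. The Monte Carlo error in the matrix $(n^{-1}\hat h(X_i,X_j))$ therefore has mean squared norm at most $(d+1)/B$, and Lemma \ref{variance} applies.

Part (i) of the next lemma uses the interpolation method of \cite{Bakirov}; see also \cite{Hallman}. The passage from convex order to a tail bound with constant $e$ in part (ii) is a known device; see \cite{Bentkus}.

\begin{lemma}\label{chisq}
Let $D$ be a positive integer, $0\le\lambda_j\le1$, $\sum_j\lambda_j\le D$ and $\sum_j\theta_j^2<\infty$. With independent standard normal $\xi_j$, put $W=D+\sum_j\lambda_j\{(\xi_j+\theta_j)^2-1\}$.
\begin{itemize}
\item[(i)] If the sum is finite and all $\theta_j=0$, then $\PP(W>t)\le\PP(\chi^2_D>t)$ for $t\ge D+4$.
\item[(ii)] In general, with $\delta=\sum_j\lambda_j\theta_j^2$, we have $\PP(W\le t)\le e\,\PP\{\chi^2_D(\delta)\le t\}$ for $t>0$.
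\end{itemize}
\end{lemma}

\pf{Proof}
(i) Appending $N$ weights equal to $(D-\sum_j\lambda_j)/N$ changes $W$ by $o_p(1)$ as $N\to\infty$. So we may assume that $\sum_j\lambda_j=D$ and $W=\sum_j\lambda_j\xi_j^2$. Unless all weights are $0$ or $1$, two of them satisfy $0<\lambda_2\le\lambda_1<1$. Increase $\lambda_1$ and decrease $\lambda_2$ at unit speed until one of them reaches $0$ or $1$. Along this path the Laplace transform $\psi$ of $W$ has derivative
\[
\frac{2(\lambda_1-\lambda_2)u^2\,\psi(u)}{(1+2\lambda_1u)(1+2\lambda_2u)} .
\]
Hence $\PP(W\le t)$ has derivative $2(\lambda_1-\lambda_2)f'(t)$, where $f$ is the density of the independent sum $W'=W+\lambda_1\chi^2_2+\lambda_2\chi^2_2$.

The density $f$ is bounded and continuous. It is unimodal, as is every convolution of gamma laws (\cite[Theorem 4]{Bakirov}). Write $W'=\sum_j\lambda_j'\xi_j^2$ with $\lambda_j'>0$, and put $\kappa(y)=\frac12\sum_je^{-y/(2\lambda'_j)}$. Comparing Laplace transforms gives $xf(x)=\int_0^xf(x-y)\kappa(y)\,dy$. At a mode $x$ this implies $x\le\int_0^\infty\kappa=\E W'\le D+4$. So $f'(t)\le0$, and $\PP(W>t)$ does not decrease along the path. Finitely many such moves lead to $\chi^2_D$.

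(ii) We first show that $W$ is smaller than $\chi^2_D(\delta)$ in the convex order. By the Poisson mixture representation, $W$ has the law of an independent sum $W_1+W_2$. Here $W_1=D+\sum_j\lambda_j(\xi_j^2-1)$, and $W_2$ is compound Poisson with jumps $\lambda_j\chi^2_2$ at rates $\theta_j^2/2$.

For a convex Lipschitz function $\varphi$, the map $\lambda\mapsto\E\varphi(W_1)$ is convex. With finitely many weights it is largest at a vertex of the constraint set, that is, at a $0$--$1$ vector with at most $D$ ones. There it is at most $\E\varphi(\chi^2_D)$, by Jensen's inequality. Infinite sums follow by $L^1$ convergence. In $W_2$, replace the factor $\lambda_j$ of each jump by an independent Bernoulli variable with mean $\lambda_j$. By Jensen's inequality this increases $W_2$ in the convex order, and the result is compound Poisson with jumps $\chi^2_2$ at rate $\delta/2$. Adding an independent $\chi^2_D$ to it gives $\chi^2_D(\delta)$, as required.

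Let $H$ be the distribution function of $\chi^2_D(\delta)$. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave (\cite{Prekopa}), the Gaussian measure of a ball with fixed center is log-concave in the radius. It is also increasing, so $H$ is log-concave. With $s=H'(t)/H(t)>0$ we have $H(x)\le H(t)e^{s(x-t)}$ for all $x$. Therefore
\[
\PP(W\le t)\le s\,\E(t+1/s-W)_+\le s\int_{-\infty}^{t+1/s}H(x)\,dx\le e\,H(t).\tag*{$\Box$}
\]

Applying (i) with one unit weight gives $\PP(\chi^2_D>D+4)\ge\PP(\chi^2_1>5)>0.025$. For $D\ge3$, three unit weights give $\PP(\chi^2_D>D+4)\ge\PP(\chi^2_3>7)>0.05$. This verifies the statement about \textbf{C2}.

\pf{Proof of Theorem \ref{size}}
We may assume $m\le n$. Condition on the pooled sample. The nonzero eigenvalues of $G$ are those of $\cH$ for the distribution $F_n$. By Lemma \ref{spectrum}, $0\preceq G\preceq I$, $\tr G\le d$ and $G_{ii}\le2m/n$. Consequently
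\begin{equation}\label{infl}
\sum_jG_{ij}^2\le G_{ii},\qquad\|G\|^2\le d,\qquad\sum_iG_{ii}^2\le2dm/n .
\end{equation}

We first pass to independent labels by a coupling of H\'ajek's type (\cite{Hajek}). Draw $z_1',\dots,z_n'$ independently with probabilities $\hat\alpha_k$. From each class that has more than $n_k$ members, select the surplus uniformly at random and assign it at random to fill the deficient classes. The resulting vector $z$ is uniform over all arrangements. The pairs $(z_i,z_i')$ are exchangeable, and $\PP(z_1\ne z_1')\le\sqrt{K/n}$.

Define $y_i\in\R^K$ by $y_{ik}=(1\{z_i'=k\}-\hat\alpha_k)/\sqrt{\hat\alpha_k}$. These vectors are i.i.d., bounded and centered, and their covariance is a projection of rank $K-1$. Moreover $y_i^Ty_j=1\{z_i'=z_j'\}/\hat\alpha_{z_i'}-1$, so $\E(\Gamma_{12}-y_1^Ty_2)^2\le Cn^{-1/2}$. Since the rows of $G$ sum to zero,
\[
\tilde G_{ij}-G_{ij}=\frac{G_{ii}+G_{jj}}{n-2}-\frac{\tr G}{(n-1)(n-2)},\qquad i\ne j,
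\]
and the sum of squares of these differences is at most $Cdm/n$ by \eqref{infl}. Put $L(y)=\sum_{i\ne j}G_{ij}y_i^Ty_j$. Lemma \ref{variance} and the orthogonality of the variables $y_i^Ty_j$, $i<j$, give
\begin{equation}\label{step1}
\E\{T-D-L(y)\}^2\le Cd\,(n^{-1/2}+m/n).
\end{equation}

Next replace the $y_i$ one at a time by Gaussian vectors $y_i^*$ with the same mean and covariance, as in \cite{MOO}. The form $L$ is affine in its $i$th argument. The coefficient of that argument is a sum of independent centered vectors, and its third absolute moment is at most $C(\sum_jG_{ij}^2)^{3/2}\le CG_{ii}^{3/2}$. For smooth $\varphi$, Taylor's formula gives
\begin{equation}\label{step2}
|\E\varphi(D+L(y))-\E\varphi(D+L(y^*))|\le C\|\varphi'''\|_\infty\sum_iG_{ii}^{3/2}\le C\|\varphi'''\|_\infty\,d\sqrt{m/n}.
\end{equation}
Finally let $W=D+\sum_{i,j}G_{ij}y_i^{*T}y_j^*-(K-1)\tr G$. Then
\begin{equation}\label{step3}
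\E\{W-D-L(y^*)\}^2=2(K-1)\sum_iG_{ii}^2\le Cdm/n .
\end{equation}
Lemma \ref{chisq}(i) applies to $W$, with each eigenvalue of $G$ repeated $K-1$ times.

Let $t\ge D+4$ and $0<\varepsilon\le1$. Choose $\varphi$ increasing from $0$ at $t$ to $1$ at $t+\varepsilon\sqrt D$, with $\|\varphi^{(j)}\|_\infty\le C(\varepsilon\sqrt D)^{-j}$ for $j\le3$. Since $d\le D$, \eqref{step1}--\eqref{step3} give
\[
\PP(T>t+\varepsilon\sqrt D)\le\PP(\chi^2_D>t)+C\varepsilon^{-3}(m/n)^{1/4}.
\]
Condition \textbf{C2} forces $\alpha<1/2$, so $(c_\alpha-D-4)/\sqrt D$ has a positive limit as $D\to\infty$. It is therefore at least some $\varepsilon_0(\alpha)>0$ for all $D$ satisfying \textbf{C2}. Take $\varepsilon=(m/n)^{1/16}$. If $\varepsilon>\varepsilon_0$, the theorem holds with the constant $1/\varepsilon_0$. Otherwise take $t=c_\alpha-\varepsilon\sqrt D$, and use the fact that the density of $\chi^2_D$ is at most $C/\sqrt D$ on $[D,\infty)$.
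\qed

\pf{Proof of Theorem \ref{consistent}}
Write $S_m(\hat\alpha)$ for $S_m$ with weights $\hat\alpha_k$. Changing one observation changes $\hat h$ by at most $2m^2/n$ uniformly, and so changes $\hat S_m$ by $O(m^2/n)$. By the Efron--Stein inequality, $\hat S_m$ has variance $O(m^4/n)$. The $m-2$ bootstrap indices in $\hat h(X_i,X_j)$ have i.i.d.\ labels with probabilities $\hat\alpha_k$. With probability $1-O(m^2/n)$ they differ from each other and from $i$ and $j$, in which case the $m$ observations involved are independent. Hence $\E\hat S_m=S_m(\hat\alpha)+O(m^3/n)$, and
\[
\hat S_m=S_m(\hat\alpha)+O_p(n^{-1/2}\log^2n).
\]
The kernel $p$ is positive semidefinite for every value of $X_3,\dots,X_m$. So \eqref{pairs} expresses $S_m$ as a homogeneous polynomial of degree $m$ in the weights, with nonnegative coefficients. Thus $S_m(\hat\alpha)\ge\min_k(\hat\alpha_k/\alpha_k)^mS_m$. By Theorem \ref{main}, $\inf_me^{\varepsilon m}S_m>0$ for each $\varepsilon>0$. Since $m=O(\log n)$, we get $S_m(\hat\alpha)\ge n^{-1/4}$ for large $n$. Therefore $T\to\infty$ in probability.
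\qed

\pf{Proof of Theorem \ref{local}}
Positivity of $\delta_m$ follows from Theorem \ref{main}. Let $T_N=D+\cG(A)$ with $A_{ij}=n^{-1}\sum_{l\le N}\lambda_l\phi_l(X_i)\phi_l(X_j)$. Under $H_0$, the law of large numbers for bounded $V$-statistics gives $\E\{\hat h(X_1,X_2)-h_F(X_1,X_2)\}^2\to0$. Centering $h_F$ does not affect $\cG$. By Lemma \ref{variance}, applied conditionally on the pooled sample,
\[
\E(T-T_N)^2\le o(1)+C\sum_{l>N}\lambda_l^2,
\]
where the $o(1)$ term does not depend on $N$. So $T-T_{N_n}\to0$ in probability for every sequence $N_n\to\infty$. The same holds under the local alternatives, because they are contiguous (\cite[Chapters 6 and 7]{vdV}).

Let $\bar\phi_{lk}$ be the mean of $\phi_l$ in the $k$th sample. By Le Cam's third lemma, the variables $\sqrt{n_k}\,\bar\phi_{lk}$, $l\le N$, $k\le K$, converge under the alternatives to independent normal variables with means $\sqrt{\alpha_k}\langle s_k,\phi_l\rangle$ and variance one. The sample variances tend to one. Using \eqref{rankone} and then letting $N\to\infty$, we obtain
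\[
T\stackrel{d}{\to}D+\sum_l\lambda_l\Big\{\chi^2_{K-1}\Big(\sum_k\alpha_k\langle s_k-\bar s,\phi_l\rangle^2\Big)-(K-1)\Big\},
\]
with independent terms. By Lemma \ref{spectrum}(i), the limit satisfies the conditions of Lemma \ref{chisq}(ii) with $\delta=\delta_m$. The portmanteau theorem gives the result.
\qed

\pf{Proof of Theorem \ref{hl}}
The location paths are differentiable in quadratic mean, with scores $-\mu_k^T\nabla f/f$. It suffices to show that $\langle s,\cH s\rangle\ge\gamma_mu^T\Sigma^{-1}u$ for $s=-u^T\nabla f/f$ and $u\in\R^d$.

Let $\mathbf X$ be the matrix with rows $\tilde X_1^T,\dots,\tilde X_m^T$, where the $X_i$ are i.i.d.\ from $F$. Let $v=(0,u^T)^T$ and $\varepsilon>0$, and put
\[
M_\varepsilon=\mathbf X^T\mathbf X+\varepsilon I,\quad P^\varepsilon=\mathbf XM_\varepsilon^{-1}\mathbf X^T,\quad Q=I-P^\varepsilon,\quad b=\mathbf XM_\varepsilon^{-1}v,\quad\tau=v^TM_\varepsilon^{-1}v .
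\]
Then $0\preceq Q\preceq I$ and $\|b\|^2\le\tau\le\|u\|^2/\varepsilon$. Let $\partial_i$ be the derivative with respect to $X_i$ in the direction $u$. Direct differentiation gives
\[
\partial_iP^\varepsilon_{kl}=Q_{ki}b_l+b_kQ_{il},\qquad\partial_ib_k=\tau Q_{ki}-b_kb_i ,
\]
and hence
\[
\partial_j\partial_iP^\varepsilon_{ij}=\tau(Q_{ii}Q_{jj}+Q_{ij}^2)-Q_{ii}b_j^2-Q_{jj}b_i^2-4Q_{ij}b_ib_j .
\]
Write $\rho=\tr Q$, so that $\rho\ge m-d-1\ge4$. Summing over $i\ne j$,
\[
\sum_{i\ne j}\partial_j\partial_iP^\varepsilon_{ij}=\tau\Big(\rho^2+\tr Q^2-2\sum_iQ_{ii}^2\Big)-2\rho\|b\|^2-4b^TQb+6\sum_iQ_{ii}b_i^2 .
\]
The last term is nonnegative, and $\tr Q^2-2\sum_iQ_{ii}^2\ge-\sum_iQ_{ii}^2\ge-\rho$.

Let $\mathbf X^T\mathbf X$ have eigenvalues $\sigma_l$, and let $v_l$ be the coordinates of $v$ in its eigenbasis. Put $p_l=\sigma_l/(\sigma_l+\varepsilon)$ and $\tau_l=v_l^2/(\sigma_l+\varepsilon)$. Then $\tau=\sum_l\tau_l$, and since $4p_l\le2\rho$,
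\[
2\rho\|b\|^2+4b^TQb=\sum_l\tau_l\{2\rho p_l+4p_l(1-p_l)\}\le2\rho\tau .
\]
We have obtained the pointwise inequality
\[
\sum_{i\ne j}\partial_j\partial_iP^\varepsilon_{ij}\ge\rho(\rho-3)\tau\ge(m-d-1)(m-d-4)\,\tau .
\]
All the functions differentiated above are bounded with bounded derivatives, and $f$ and $\nabla f$ are integrable. Integration by parts in $X_i$ and in $X_j$ therefore gives
\[
\E\sum_{i\ne j}P^\varepsilon_{ij}s(X_i)s(X_j)\ge(m-d-1)(m-d-4)\,\E\tau .
\]
Let $\varepsilon\downarrow0$. The left side tends to $m\langle s,\cH s\rangle$ by dominated convergence and \eqref{form}. On the right, $\tau$ increases to $u^T\mathbf S^{-1}u$, where $\mathbf S=\sum_i(X_i-\bar X)(X_i-\bar X)^T$. This is a convex function of $\mathbf S$, and $\E\mathbf S=(m-1)\Sigma$, so its mean is at least $u^T\Sigma^{-1}u/(m-1)$. This proves $\delta_m\ge\gamma_m\delta_\infty$. Finally, $(m-d-1)(m-d-4)-(m-1)(m-2d-4)=d(d+3)\ge0$, which gives the bound on $\gamma_m$.
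\qed

\pf{Proof of Theorem \ref{wilks}}
By contiguity it suffices to work under $H_0$. With probability tending to one, $\hat\Sigma$ is nonsingular. Put $\hat\Pi_{ij}=n^{-1}(X_i-\bar X)^T\hat\Sigma^{-1}(X_j-\bar X)$. Apply Lemma \ref{spectrum}(ii) to $F_n$, and let $n\to\infty$ and then $t\to\infty$. The law of large numbers shows that $\|G-\hat\Pi\|\to0$ in probability. By Lemma \ref{variance}, $T=D+\cG(\hat\Pi)+o_p(1)$. Summing \eqref{rankone} over the $d$ standardized coordinates gives
\[
\cG(\hat\Pi)=\frac{n-1}{n}\{nV_n-Kd+d+o_p(1)\}.
\]
Since $nV_n\stackrel{d}{\to}\chi^2_D$ by the central limit theorem, the result follows.
\qed

For the last two proofs, let $x_1,\dots,x_n$ be real numbers that are not all equal. Integrating first in $c$ shows that
\begin{equation}\label{tilt}
\frac1{\sum_i(x_i-\bar x)^2}=\int\prod_{i=1}^ne^{-t(x_i-c)^2}\,d\omega(t,c),\qquad d\omega=\sqrt{nt/\pi}\;dc\,dt\ \text{ on }(0,\infty)\times\R .
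\end{equation}

\pf{Proof of Theorem \ref{anova}}
Let MSB and MSW be the between-group and within-group mean squares, and let SST be the total sum of squares. Then
\[
R^2-\frac{K-1}{n-1}=\frac{(K-1)(n-K)}{n-1}\cdot\frac{\mathrm{MSB}-\mathrm{MSW}}{\mathrm{SST}} .
\]
Let $\zeta_k(t,c)=\int e^{-t(x-c)^2}dF_k(x)$. The tilted law $\zeta_k^{-1}e^{-t(x-c)^2}dF_k(x)$ has all moments, and its mean is $\mu_k=c+(2t)^{-1}\partial_c\log\zeta_k$. In a balanced layout with means $\mu_k$ and any finite variances, $\E(\mathrm{MSB}-\mathrm{MSW})=n_0\sum_k(\mu_k-\bar\mu)^2/(K-1)$, where $\bar\mu$ is the average of the $\mu_k$. The ratio above is bounded, so \eqref{tilt} and Fubini's theorem give
\[
\E R^2-\frac{K-1}{n-1}=\frac{n_0(n-K)}{n-1}\int\prod_k\zeta_k^{n_0}\sum_k(\mu_k-\bar\mu)^2\,d\omega\ge0 .
\]
Equality clearly holds under $H_0$. Conversely, equality and continuity imply that $\partial_c\log\zeta_k(1,c)$ does not depend on $k$. The functions $\zeta_k(1,\cdot)$ are then proportional. They have the same integral, so they are equal, and Fourier transformation gives $F_1=\dots=F_K$.
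\qed

\pf{Proof of Theorem \ref{pearson}}
Put $a_{ij}=(x_i-x_j)(y_i-y_j)$. Then $\sum_ja_{ij}=nx_iy_i+r$ and $\sum_{i,j}a_{ij}^2=2n\sum_ix_i^2y_i^2+2+4r^2$. Hence
\[
\sum_{i,j,k,l\ \text{distinct}}a_{ij}a_{kl}=\Big(\sum_{i,j}a_{ij}\Big)^2-4\sum_i\Big(\sum_ja_{ij}\Big)^2+2\sum_{i,j}a_{ij}^2=4(n-1)r_* .
\]
So $\E r_*$ is a positive multiple of the mean of the bounded variable
\[
a_{12}a_{34}=\frac{(X_1-X_2)(Y_1-Y_2)(X_3-X_4)(Y_3-Y_4)}{\sum_i(X_i-\bar X)^2\sum_i(Y_i-\bar Y)^2}.
\]
Let $\zeta=\E\exp\{-t(X_1-c)^2-t'(Y_1-c')^2\}$. The covariance of $X_1$ and $Y_1$ under the corresponding tilted law is $\upsilon=(4tt')^{-1}\partial_c\partial_{c'}\log\zeta$. Applying \eqref{tilt} to both sums of squares gives
\[
\E\,a_{12}a_{34}=4\iint\zeta^n\,\upsilon^2\,d\omega(t,c)\,d\omega(t',c')\ge0 .
\]
Under independence $\upsilon=0$. Conversely, if the integral vanishes, then $\upsilon=0$ everywhere by continuity. For $t=t'=1$, the function $\zeta$ is then the product of a function of $c$ and a function of $c'$. It is also proportional to the density of $(X_1,Y_1)$ plus independent spherical normal noise. Dividing by the characteristic function of the noise shows that $X_1$ and $Y_1$ are independent.
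\qed

\end{document}
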